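# The Complexity of Bounding Nested Counterfactuals: A Graphical Dichotomy for Markovian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a nested counterfactual is not identifiable, the most an analyst can report is its sharp bounds. We determine when these bounds can be computed efficiently in diagrams without hidden confounding. Fix such a diagram and any tuple of nested counterfactuals, of any depth and over any number of worlds. The input consists of finite domains, the conditional probability tables, and an event about the tuple. First, we give a graphical condition, *tameness*, under which the sharp bounds are computable exactly in polynomial time. Second, we prove that for every query that is not tame, computing them is NP-hard, even with strictly positive data from all experiments. Third, we show that approximation does not enlarge the tractable class. Under the Exponential Time Hypothesis, there is an absolute constant $\varepsilon_0>0$ such that no query outside the class admits a polynomial-time $\varepsilon_0$-approximation. The underlying quasi-polynomial lower bound is nearly attained by one such query. The dichotomy extends to arbitrary surrogate experiments in confounded diagrams, provided that the variables the query evaluates more than once are unconfounded with identifiable tables, and the remaining factors are consistent and identifiable.

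## 1 Introduction

Questions about mediation, harm and discrimination compare several versions of one individual. To ask whether a drug helps by lowering blood pressure, we let blood pressure respond to the drug while other mechanisms respond to its absence. Such questions are expressed by nested counterfactuals [19]. Experiments reveal how a mechanism responds to each input separately, but not how its responses to two inputs are coupled. A query that evaluates a mechanism twice is therefore typically not identifiable [2].

Correa, Lee and Bareinboim [7] give an efficient algorithm, ctfID, for identifying nested counterfactuals from any collection of experiments. It splits the query into counterfactual factors and fails if a factor is inconsistent or cannot be recovered from the data. A natural improvement would return sharp bounds in these cases. General bounding methods exist [4, 10, 23, 26], but they optimize over distributions of response functions, whose number is exponential in the size of the data. We ask for which queries a superpolynomial cost is unavoidable.

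For concreteness, take a treatment $X$, three ordered mediators and an outcome, with all forward edges present and no confounding [8]. Assigning one of two treatment levels to each of the eight causal paths gives 256 path-specific counterfactuals,

$$Y\Big(x_0,\;M_1(x_1),\;M_2\big(x_2,M_1(x_3)\big),\;M_3\big(x_4,M_1(x_5),M_2(x_6,M_1(x_7))\big)\Big).\tag{1}$$

Sixteen of them evaluate each mechanism once and are identified. Our results show that another 128 have sharp bounds computable in time polynomial in the size of the data. For each of the remaining 112, computing the bounds is NP-hard.

Our contributions are the following. In all of them, the diagram and the query are fixed, while the domains, data and event are the input.

1. We define tame queries (Section 2) and compute their sharp bounds in polynomial time in unconfounded diagrams (Section 3).
2. We prove that every other query in such diagrams is NP-hard to bound. Under the Exponential Time Hypothesis (ETH), it also cannot be bounded in polynomial time within an absolute constant error (Section 4).
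3. We transfer both results to arbitrary surrogate experiments, when confounding is confined to consistent factors and all relevant c-factors are identifiable (Section 5).

### 1.1 Preliminaries

Until Section 5, $\mathcal G$ is a directed acyclic graph with a fixed topological order $\prec$. Each variable $V$ has a finite domain $\mathfrak X_V$. A *row* of $V$ is an assignment of values to its parents.

In a Markovian structural causal model, each $V$ has a random function $F_V=f_V(\cdot,U_V)$ from rows to $\mathfrak X_V$. These *mechanisms* are mutually independent, and any independent family of random functions defines a model. The *table* of $V$ is $p_V(v\mid\rho)=P(F_V(\rho)=v)$.

The tables determine every observational and experimental distribution, and the experiments determine the tables. Strictly positive tables are already determined by the observational distribution. For fixed $\mathcal G$, these conversions take polynomial time.

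We use ETH in the form that satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{o(n)}$ [13].

## 2 Nested Counterfactuals and Their Copies

A *term* of $V$ is an expression $V(\alpha_P:P\text{ a parent of }V)$, where each $\alpha_P$ is either a constant naming a value of $P$ or a term of $P$. Its value is $F_V$ applied to the values of the $\alpha_P$. Distinct constants of a variable name distinct values.

Every term is a nested counterfactual. Conversely, a nested counterfactual becomes a term when we recursively expand each parent that is not intervened on. (We discard trivial expressions such as $X_x$.) For instance, in the graph with edges $X\to M\to Y$ and $X\to Y$, the counterfactual $Y_{x',M_x}$ is $Y(x',M(x))$.

**Definition 1 (Copies).** A *query* $\mathbf Y_*$ is a finite tuple of terms. Its *nodes* are its distinct subterms, including the terms themselves, and $\mathcal T$ denotes the set of nodes. The nodes that are terms of $V$ are the *copies* of $V$. A variable is *split* if it has at least two copies. We write $\mathrm{Arg}(t)$ for the set of non-constant arguments of a node $t$. From now on, "argument" means a member of this set.

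Add a sink $o$, with $\mathrm{Arg}(o)$ the set of components of $\mathbf Y_*$. Drawing an arrow from each argument to the node that uses it, every node has a directed path to $o$. Let $\mathcal H$ be the associated moral graph: the undirected graph on $\mathcal T\cup\{o\}$ formed by making each set $\{t\}\cup\mathrm{Arg}(t)$ a clique, including for $t=o$.

**Definition 2 (Bounding problem).** An instance of $\mathrm{Bound}(\mathcal G,\mathbf Y_*)$ consists of domains containing the named constants, rational tables, and an explicitly listed set $E$ of values of $\mathbf Y_*$. The output is

$$\beta=\max P(\mathbf Y_*\in E)$$

over all models with these tables. We write $L$ for the length of the instance.

The sharp lower bound is one minus the sharp upper bound for the complement of $E$, so it suffices to study $\beta$.

An assignment $z$ to $\mathcal T$ determines a row $\rho_t(z)$ for each node $t$. Independence of the mechanisms gives

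$$P(\mathbf Y_*\in E)=\sum_z\mathbf 1[z_{\mathbf Y_*}\in E]\prod_V P\big(F_V(\rho_t(z))=z_t\text{ for all copies }t\text{ of }V\big).\tag{2}$$

This is the Markovian case of the unnesting and factorization theorems of [7]. The factor of an unsplit variable is a table entry. We call the factor of a split variable its *kernel*.

### 2.1 Tame Queries

**Definition 3 (Transport pair).** Two copies $t,t'$ of $V$ form a *transport pair* if all of the following hold:

1. $\mathrm{Arg}(t)\setminus\mathrm{Arg}(t')=\{w\}$ and $\mathrm{Arg}(t')\setminus\mathrm{Arg}(t)=\{w'\}$, where $w,w'$ are copies of one variable $W$.
2. $W$ has no other copy.
3. $\mathrm{Arg}(w)\cup\mathrm{Arg}(w')\subseteq\mathrm{Arg}(t)\cup\mathrm{Arg}(t')$.
4. $t$ and $t'$ assign different constants to some parent of $V$.

**Definition 4 (Tame query).** A query is *tame* if the following hold for every variable $V$ and all distinct copies $t,t'$ of $V$, with $I=\mathrm{Arg}(t)\cup\mathrm{Arg}(t')$.

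- **(T1)** One of $\mathrm{Arg}(t),\mathrm{Arg}(t')$ contains the other, or $t,t'$ form a transport pair.
- **(T2)** The connected component of $o$ in $\mathcal H-I$ contains no copy of a split variable $W\prec V$, and no argument of such a copy.

Tameness can be checked in time polynomial in the size of $\mathcal G$ and $\mathcal T$. It does not depend on the choice of $\prec$: if neither of two split variables is an ancestor of the other, (T2) fails in every order.

In (1), only $M_1$ and $M_2$ can be split. Condition (T1) fails exactly when $x_2=x_6$ and $x_3\ne x_7$, which gives 64 queries. Condition (T2) fails exactly when $x_2\neq x_6$, $x_3=x_7$, and at least one of $x_1,x_5$ differs from $x_3$, which gives 48 more.

As a second example, take the query $(Y_x,Y_{x'})$ in the graph with edges $X\to M\to Y$, $X\to Y$ and $M\leftarrow C\to Y$. The two copies of $Y$ form a transport pair, and the query is tame. Deleting either $X\to Y$ or $C\to Y$ destroys tameness. Thus an additional causal assumption can make the bounds intractable.

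## 3 Sharp Bounds for Tame Queries

A split variable has *chain type* if its copies can be ordered so that $\mathrm{Arg}(t_1)\subseteq\dots\subseteq\mathrm{Arg}(t_k)$. It has *transport type* if it has exactly two copies $t_1,t_2$ and they form a transport pair.

**Lemma 1.** In a tame query, every split variable has one of these two types. If $V$ has transport type, the variable $W$ of Definition 3 has chain type.

*Proof.* If $V$ does not have chain type, (T1) gives a transport pair $t,t'$. Suppose $V$ has a third copy $t''$. It uses at most one copy of $W$, so by symmetry assume $w'\notin\mathrm{Arg}(t'')$. A directed path $w'\to t'\to\dots\to o$ then avoids $\mathrm{Arg}(t)\cup\mathrm{Arg}(t'')$, contradicting (T2).

Next, $\mathrm{Arg}(w)\cup\mathrm{Arg}(w')$ lies in $\mathrm{Arg}(t)\cap\mathrm{Arg}(t')$, which contains at most one copy of each variable. Hence $w,w'$ are not a transport pair, and (T1) makes their argument sets comparable. ∎

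For a split variable $V$, put

$$I_V=\mathrm{Arg}(t_1)\cup\mathrm{Arg}(t_2),\qquad J_V=\textstyle\bigcup_l\mathrm{Arg}(t_l).$$

Write its kernel as $\kappa(\mathbf v\mid j)$, where $\mathbf v$ assigns values to the copies and $j$ to $J_V$.

For chain type, let $\mathcal K_V$ be the set of kernels of random functions with table $p_V$. For transport type, we use a relaxation: $\mathcal K_V$ allows, separately for each $j$, any coupling of the distributions prescribed for the two rows.

**Lemma 2 (Local optimization).** Given rational weights $h(\mathbf v,j)$, one can compute in polynomial time a single $\kappa\in\mathcal K_V$ that maximizes

$$\Lambda_i(\kappa)=\sum_{j\text{ extending }i}\ \sum_{\mathbf v}h(\mathbf v,j)\,\kappa(\mathbf v\mid j)$$

for every value $i$ of $I_V$. If $V$ has exactly two copies, $\kappa$ can be chosen so that the support of each $\kappa(\cdot\mid j)$ is a forest, viewed as a bipartite graph on two copies of $\mathfrak X_V$.

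*Proof.* For transport type, $I_V=J_V$ and the problems are separate transportation problems. Choose an optimal vertex of each. Vertices of a transportation polytope have acyclic support.

For chain type, let $D_l$ be the set of parents at which $t_l$ is non-constant, and put $D_0=\emptyset$. Then $D_0\subseteq\dots\subseteq D_k$, and we identify values of $\mathrm{Arg}(t_l)$ with assignments to $D_l$.

*Optimizing one $\Lambda_i$.* Form a tree whose vertices are the pairs $(l,y)$, with $y$ an assignment to $D_l$. The parent of $(l,y)$ is $(l-1,y|_{D_{l-1}})$. The *depth* of a row is the least $d$ such that all its coordinates outside $D_d$ are named constants. Rows without a depth are never evaluated.

Let the bag $B(l,y)$ consist of the rows that have some depth $d\le l$ and agree with $y$ on $D_d$. The bags have four properties:

- Their size is bounded in terms of the query.
- Each contains the bag of its parent.
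- A row $\rho$ of depth $d$ belongs exactly to the bags of the subtree rooted at $(d,\rho|_{D_d})$.
- All rows evaluated at $j$ belong to $B(k,j)$.

Introduce a probability distribution on $\mathfrak X_V^B$ for each bag $B$. Require the prescribed marginal at every row, and agreement with the parent's distribution. Every random function with table $p_V$ gives a feasible point. Conversely, a feasible point gives such a random function, by sampling the new rows of each bag conditionally on its parent and sampling unused rows independently. Thus $\Lambda_i$ is maximized by a linear program of polynomial size.

*Combining the optimizers.* Let $F^i$ be an optimal random function for $\Lambda_i$. Let $R_i$ be the set of rows whose $D_2$-coordinates equal $i$. These sets partition the rows.

For $j$ extending $i$, the rows of $t_2,\dots,t_k$ lie in $R_i$. The row of $t_1$ is a single row $e(i)\in R_{c(i)}$, where $c(i)$ is obtained from $i$ by overwriting the coordinates in $D_2\setminus D_1$ with the constants of $t_1$. Note that $c(c(i))=c(i)$.

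First sample $F$ on each $R_i$ with $c(i)=i$, independently and according to $F^i$. On every other $R_i$, sample from the law of $F^i|_{R_i}$ conditional on $F^i(e(i))$ being the value already assigned to $F(e(i))$. Both of these values have law $p_V(\cdot\mid e(i))$. Hence $F$ and $F^i$ have the same law on $R_i\cup\{e(i)\}$, and $F$ maximizes every $\Lambda_i$. Its kernel is read off from the solutions of the linear programs.

When $k=2$, each $\Lambda_i$ involves two rows. If they differ, choose an optimal vertex of their transportation polytope. If they coincide, the coupling is diagonal. In both cases the support is a forest. ∎

Let $\Phi$ denote the right side of (2), regarded as a function of the kernels.

> **Algorithm 1.** *Input:* an instance for a tame query. *Output:* $\beta$.
>
> 1. For each split variable $V$, from last to first:
>    - Let $R$ be the component of $o$ in $\mathcal H-I_V$.
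>    - Multiply all factors of (2) that involve a node of $R$, except the kernel of $V$. Treat the indicator of $E$ as a factor, and use the kernels already chosen for later variables.
>    - Sum out the nodes of $R$ other than the copies of $V$ and the members of $J_V$. Call the result $h(\mathbf v,j)$.
>    - Choose $\kappa_V^*$ by Lemma 2.
> 2. Return $\Phi(\kappa^*)$.

**Theorem 1 (Tractability).** If $\mathbf Y_*$ is tame, Algorithm 1 solves $\mathrm{Bound}(\mathcal G,\mathbf Y_*)$ exactly in polynomial time.

*Proof.* Consider the step for $V$. Every copy of a variable $\succeq V$ has a directed path to $o$ that avoids $I_V$. The factors of these variables therefore involve only nodes in $R\cup I_V$.

The scope of an unsplit factor, or of the indicator, is a clique. So it either avoids $R$ or lies in $R\cup I_V$. By (T2), the kernels of earlier variables avoid $R$. It follows that $h$ is well defined and that

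$$\Phi=\sum_i\alpha(i)\,\Lambda_i(\kappa_V),$$

where $\alpha\ge0$ does not depend on $\kappa_V$, and the earlier kernels enter only through $\alpha$. With the later kernels fixed at their chosen values, $\kappa_V^*$ is thus optimal whatever the earlier kernels are. Replacing the kernels of any feasible family from last to first shows that $\kappa^*$ maximizes $\Phi$ over $\prod_V\mathcal K_V$. In particular, $\Phi(\kappa^*)\ge\beta$.

It remains to attain this value with a model. Kernels of chain type are realizable by definition. Let $V$ have transport type, and fix a value $s$ of $\mathrm{Arg}(t_1)\cap\mathrm{Arg}(t_2)$. This value determines the rows of $w$ and $w'$. By Lemma 2, the support of $\kappa_W^*(\cdot,\cdot\mid s)$ is a forest.

Each left vertex of the forest determines a row of $t_1$, and each right vertex a row of $t_2$. These rows are all distinct, also across different $s$, because $t_1$ and $t_2$ differ in a constant. On each edge, $\kappa_V^*$ prescribes a coupling with the correct marginals. Sampling outward from a root of each tree realizes all these couplings in one random function.

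The resulting kernel agrees with $\kappa^*_V$ wherever $\kappa_W^*$ is nonzero. Since $W$ has chain type, its kernel is realized exactly, and no summand of (2) changes. Hence $\beta=\Phi(\kappa^*)$.

There are constantly many steps. Each uses sums and linear programs of polynomial size, so bit lengths also remain polynomial. ∎

## 4 Lower Bounds for All Other Queries

We show that every failure of tameness lets the mechanisms simulate a hard constraint problem. The main difficulty is that the diagram is not ours to choose. Information on its way to the sink may have to pass through a mechanism from which we would like to hide it. We first construct games that remain hard under such leakage.

### 4.1 Tools from Two-Prover Games

In a *game*, Alice and Bob receive independent uniform questions $a\in\mathcal A$ and $b\in\mathcal B$. They give answers $x,y\in\mathbb F_2^d$, which are judged by an explicitly tabulated predicate $\mathrm{Acc}(a,b,x,y)$.

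The game is *perfect* if some functions $x(a),y(b)$ are always accepted. It is *$\gamma$-sound* if all functions $x(a)$ and $y(b,x)$ are rejected with probability at least $\gamma$. In the soundness condition, Bob hears Alice's answer.

We use two published results.

- **Quasi-linear PCPs** (Dinur [9], with the degree reduction given there). There are constants $\Delta,K,\delta>0$ with the following property. A 3-CNF formula with $n$ clauses can be converted in polynomial time into a constraint graph with $N\le n\,\mathrm{polylog}\,n$ vertices, degrees between $1$ and $\Delta$, and an alphabet with $K$ ordered pairs of labels. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling violates at least a $\delta$ fraction of the edges.
- **Gap coloring** (Petrank [20]). For some $\delta_1>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\delta_1$ fraction of the edges monochromatic.

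**Lemma 3 (Games with leakage).** A 3-CNF formula with $n$ clauses can be converted into a game that is perfect if the formula is satisfiable and $\gamma$-sound otherwise. This can be done in either of two ways:

1. in polynomial time, with $\gamma\ge1/\mathrm{poly}(n)$;
2. in time $2^{\sqrt n\,\mathrm{polylog}\,n}$, with $\gamma$ equal to an absolute constant $\gamma_0>0$.

*Proof.* Answers are encoded injectively in $\mathbb F_2^d$, and invalid encodings are rejected.

For part 1, Alice receives a clause and names a variable in it. Bob receives a variable and gives a truth value. They lose if Alice's variable is not in her clause, or if it is Bob's question and his value does not satisfy her clause. A satisfying assignment gives a perfect strategy. If the formula is unsatisfiable, the assignment $v\mapsto y(v,v)$ falsifies some clause, so at least one pair of questions is rejected.

For part 2, take the constraint graph above. We may assume $N$ is large. Let $k=\lceil\sqrt N\rceil$, and partition the vertices into $k$ blocks of size at most $2N/k$.

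Alice receives independent uniform edges $e_1,\dots,e_k$ and answers with a list $m=(m_1,\dots,m_k)$ of label pairs. Bob receives a block and labels it. They win if each $m_j$ satisfies $e_j$ and their labels agree on every endpoint in Bob's block. A satisfying labeling gives a perfect strategy.

Suppose the formula is unsatisfiable. For each list $m$, Bob's answers on hearing $m$ form a labeling $\sigma_m$ of the whole graph. Call an index $j$ *good* for $m$ if $m_j$ satisfies $e_j$ and equals the restriction of $\sigma_m$ to $e_j$. Let $\mathrm{bad}(m)$ count the other indices.

For a label pair $u$, let $q_m(u)$ be the fraction of edges that $\sigma_m$ satisfies with the pair $u$. Then $\sum_u q_m(u)\le1-\delta$. Put $\lambda=\delta/(2K)$, and let $\tau_m$ be the empirical distribution of the entries of $m$. For fixed $m$,

$$\mathbb E\,\lambda^{\mathrm{bad}(m)}\le\prod_j\big(q_m(m_j)+\lambda\big)\le(1-\delta/2)^k\prod_j\tau_m(m_j).$$

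The second inequality holds because $q_m+\lambda$ has total mass at most $1-\delta/2$, and $\tau_m$ maximizes the likelihood of $m$.

There are at most $(k+1)^K$ empirical distributions. The lists sharing one of them contribute at most $1$ to $\sum_m\prod_j\tau_m(m_j)$. Markov's inequality therefore gives

$$P\big(\exists m:\mathrm{bad}(m)\le\eta k\big)\le\lambda^{-\eta k}(k+1)^K(1-\delta/2)^k.$$

For a small constant $\eta>0$ and large $N$, this is at most $1/4$.

Let $n_b$ count the indices $j$ for which $e_j$ touches block $b$. It is binomial with mean at most $4\Delta$, so $\mathbb E\,n_b^2\le C:=4\Delta+16\Delta^2$. With probability at least $1/2$, we therefore have both $\sum_bn_b^2\le4Ck$ and $\mathrm{bad}(m)>\eta k$ for every $m$.

Fix such a question and Alice's answer $m$. If some $m_j$ violates $e_j$, rejection is certain. Otherwise, every bad edge touches a block on which the players lose. The set $S$ of these blocks satisfies $\sum_{b\in S}n_b\ge\eta k$, so $|S|\ge\eta^2k/(4C)$ by Cauchy–Schwarz. We may take $\gamma_0=\eta^2/(8C)$. The game has size $2^{O(\sqrt N\log N)}$. ∎

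The tables must be written down without knowing a winning strategy. The next lemma makes the marginal distributions of the answers independent of that strategy.

**Lemma 4 (Uniform answers).** A game $\Gamma$ can be converted in polynomial time into a game $\Gamma'$ with two properties.

1. If $\Gamma$ is perfect, there is a random pair of functions $(f,g)$ that is always accepted in $\Gamma'$ and whose answer to each fixed question is uniform.
2. If $\Gamma$ is $\gamma$-sound, every pair of functions $(f,g)$ of the respective questions is rejected in $\Gamma'$ with probability at least $\gamma/9$.

*Proof.* For an affine function $\ell:\mathbb F_2^d\to\mathbb F_2$, let $\bar\ell\in\mathbb F_2^d$ be its linear part. The new questions are $(a,\xi)$ and $(b,\xi')$, with $\xi,\xi'$ uniform in $\mathbb F_2^d$. Alice answers $(\tilde x,\ell',c)$ and Bob answers $(\tilde y,\ell,c')$, where $\ell,\ell'$ are affine functions and $c,c'$ are bits. They win if

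$$c=\ell(\xi),\qquad c'=\ell'(\xi'),\qquad\mathrm{Acc}(a,b,\tilde x+\bar\ell,\tilde y+\bar\ell').$$

Given a perfect strategy for $\Gamma$, choose $\ell,\ell'$ independently and uniformly. Let Alice answer $(x(a)+\bar\ell,\ell',\ell(\xi))$, and let Bob answer symmetrically. They always win. Each answer is uniform, since the constant terms of the affine functions mask the last bits.

Now let a deterministic strategy lose with probability $\epsilon$. Draw one question for Alice and two independent questions for Bob, and let $\ell_1,\ell_2$ be the affine functions he gives. Comparing each with Alice's bit shows that $P(\ell_1(\xi)\ne\ell_2(\xi))\le2\epsilon$. Distinct affine functions differ on at least half of all points, so $P(\ell_1\ne\ell_2)\le4\epsilon$.

Hence Bob gives one fixed function $\ell_*$ except with probability at most $4\epsilon$. Likewise, Alice gives one fixed $\ell'_*$ except with probability at most $4\epsilon$. The answers $\tilde x+\bar\ell_*$ and $\tilde y+\bar\ell'_*$ then form a randomized strategy for $\Gamma$ that loses with probability at most $9\epsilon$. Thus $9\epsilon\ge\gamma$. ∎

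### 4.2 Constructing Tables

Fix a split variable $V$ such that (T1) holds for every variable before it. Call a node *early* if its variable precedes $V$. The sink is not early.

The *pattern* of a node is obtained by replacing its arguments with blanks and keeping its constants. Two distinct copies with the same pattern violate (T1): their argument sets are distinct and of equal size, and their constants agree. So the early copies of any variable have distinct patterns.

Our tables only produce values different from the named constants. A row that is evaluated then reveals the pattern of the node evaluating it. We can therefore give a separate rule to each early node and to each pattern of $V$.

A rule draws a *seed* from a fixed distribution. It outputs a function of the seed and the arguments from which the seed can be recovered. We adopt these conventions:

- An early node with no stated rule outputs a fixed symbol $*$. Unused rows also output $*$.
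- A copy of $V$ outputs its row together with its seed, if it has one.
- Every variable after $V$ outputs its row.

The value of $\mathbf Y_*$ then determines every non-early node and every argument of a non-early node or of $o$. We call these nodes *visible*. The event $E$ may be any condition on them. Since the query is fixed, all domains and tables below have polynomial size.

The row evaluated by a node depends only on earlier mechanisms. This gives the following fact.

> **(S)** In every model with these tables, the seed of a copy of $Z$ has its prescribed distribution conditional on all mechanisms other than $F_Z$. In particular, seeds belonging to pairwise distinct variables are mutually independent.

The second statement follows from the first by revealing the seeds in topological order.

### 4.3 The Reductions

**Lemma 5 (Failure of T1).** Suppose (T1) fails. Then at least one of the following polynomial-time reductions to $\mathrm{Bound}(\mathcal G,\mathbf Y_*)$ exists:

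- one from gap coloring, giving $\beta=1$ on colorable graphs and $\beta\le1-\delta_1/4$ on the others;
- one from games, giving $\beta=1$ on perfect games and $\beta\le1-\gamma/18$ on $\gamma$-sound games.

*Proof.* Let $V$ be the first variable at which (T1) fails.

*Case 1: two copies $t,t'$ of $V$ have the same pattern.* They use distinct copies $w,w'$ of some parent.

Take a graph with $M$ edges and orient it. Replace each edge $e=(u,v)$ by the arcs $(u,e)$ and $(e,v)$. Let $w$ output a seed distributed as the tail of a uniform arc, and $w'$ a seed distributed as its head. Let the seed for the pattern of $t$ be a uniform ordered pair of distinct colors.

All other early nodes equal $*$. The seeds of $t,t'$ are therefore $h(w),h(w')$ for a single random function $h=(h_1,h_2)$, which is independent of $(w,w')$. Let $E$ be the event that, for some edge $e=(u,v)$,

$$(w,w')=(u,e)\text{ and }h_1(u)=h_1(e),\qquad\text{or}\qquad(w,w')=(e,v)\text{ and }h_2(e)=h_1(v).$$

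Given a proper coloring $\sigma$ with values in $\mathbb Z_3$, couple $(w,w')$ as a uniform arc. Set $h(u)=(\sigma(u),\sigma(u)+1)$ and $h(e)=(\sigma(u),\sigma(v))$, and apply one uniform permutation of the colors throughout. This respects the tables and gives $\beta=1$.

Otherwise, fix $h$. At least $\delta_1M$ edges are monochromatic under $h_1$, and each of them fails one of its two color tests. If $e$ fails the first, the event $\{w'=e\}$ is disjoint from $E$. If it fails the second, $\{w=e\}$ is disjoint from $E$. Each such event has probability $1/(2M)$, and events of the same kind are mutually disjoint. Taking the more frequent kind gives $\beta\le1-\delta_1/4$.

In the remaining cases, the copies of $V$ have distinct patterns. Let $t,t'$ violate (T1). We use the game $\Gamma'$ of Lemma 4 and write $a,b$ for its questions. The seeds of $t$ and $t'$ are uniform answers for Alice and Bob, respectively.

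*Case 2: there are nodes $s\in\mathrm{Arg}(t)\setminus\mathrm{Arg}(t')$ and $s'\in\mathrm{Arg}(t')\setminus\mathrm{Arg}(t)$ of different variables.* Let $s$ draw a uniform $a$, and $s'$ a uniform $b$. They are independent by (S).

The seeds of $t,t'$ are $f(a),g(b)$, where $(f,g)$ is determined by $F_V$. Any random pair $(f,g)$ with uniform answers is allowed by the table. Let $E$ be acceptance in $\Gamma'$. Lemma 4 gives $\beta=1$ for a perfect game and $\beta\le1-\gamma/9$ for a $\gamma$-sound one.

If Case 2 does not apply, the two set differences are singletons $\{w\}$ and $\{w'\}$ of one variable $W$. Then $t,t'$ have their blanks in the same positions, so they differ in a constant. Hence item 2 or item 3 of Definition 3 fails.

*Case 3: item 3 fails.* By symmetry, some $s\in\mathrm{Arg}(w)$ lies outside $\mathrm{Arg}(t)\cup\mathrm{Arg}(t')$. Let $s$ draw $a$, let $w$ output the value of $s$, and let $w'$ draw $b$. The questions are independent by (S). The row of $t$ contains only $a$, and that of $t'$ only $b$. We conclude as in Case 2.

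*Case 4: $W$ has a third copy $w''$.* Let $w$ draw $a$, let $w'$ draw $b$, and let $w''$ draw a uniform pair of questions. Choose a directed path from $w''$ to $o$, and let $c$ be the successor of $w''$ on it.

If $c$ is early, it tosses a fair coin. It outputs the value of $w''$ on heads and a symbol $\bot$ on tails, and the remaining early nodes of the path relay this *message*. If $c$ is not early, the message is simply $w''$, which enters neither the row of $t$ nor that of $t'$. In both situations the message is visible.

Let $E$ require that the answers are accepted for $(a,b)$ and that the message is $\bot$ or $(a,b)$. For a perfect game, couple $w''=(w,w')$ and use the strategy of Lemma 4, ignoring the message. This gives $\beta=1$.

For soundness, condition on $F_V$. Let $f,g$ be the answer functions at the rows reached on tails, or at the only relevant rows if there is no coin. With probability at least $\gamma/9$, the uniform pair $w''$ is one on which $(f,g)$ loses. If then $(a,b)\ne w''$, the event $E$ fails on heads. If $(a,b)=w''$, it fails on tails. Without a coin it fails in either situation. The coin is fair conditional on $F_W$ and $F_V$, by (S). Hence $\beta\le1-\gamma/18$. ∎

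**Lemma 6 (Failure of T2).** Suppose (T1) holds everywhere and (T2) fails. Then there is a polynomial-time reduction giving $\beta=1$ on perfect games and $\beta\le1-\gamma$ on $\gamma$-sound games.

*Proof.* Let (T2) fail at $V,t,t'$, with $I=\mathrm{Arg}(t)\cup\mathrm{Arg}(t')$. By (T1), the copies of $V$ have distinct patterns.

*The path.* Let $S$ consist of the copies of split variables before $V$, together with their arguments. Take a shortest path $p_0,p_1,\dots,o$ from $S$ to $o$ in $\mathcal H-I$. Only $p_0$ belongs to $S$.

An early node adjacent to a non-early vertex is visible, because the two lie in a clique $\{q\}\cup\mathrm{Arg}(q)$ with $q$ non-early. Let $p_l$ be the first visible node of the path. Then $p_0,\dots,p_l$ are early. For each $j<l$, since $p_j$ is not visible, there is an early node $c_j$ with

$$p_j,p_{j+1}\in\{c_j\}\cup\mathrm{Arg}(c_j).$$

If $p_0$ is a copy of a split variable, put $w=p_0$. Otherwise, choose an early copy $w$ of a split variable with $p_0\in\mathrm{Arg}(w)$. Let $W$ be the variable of $w$, and let $w'$ be another copy of $W$. Every node among $p_0,\dots,p_l$ other than $w$ belongs to an unsplit variable.

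*The tables.* Identify $\mathcal A$ with a cyclic group. Assign the following uniform seeds:

- Each $p_j$ draws $a_j\in\mathcal A$.
- The nodes $w,w'$ draw $r,r'\in\mathbb F_2^d$. If $w=p_0$, its seed is the uniform pair $(a_0,r)$.
- The node $t$ draws $(b,s)\in\mathcal B\times\mathbb F_2^d$, and $t'$ draws $s'\in\mathbb F_2^d$.

Each early node outputs a private part and a public part. The private part of $p_j$ is $a_j$, and all other private parts are empty. The public part of a node lists:

- the public parts of its arguments;
- $r$ or $r'$, if the node is $w$ or $w'$;
- the difference $a_{j+1}-a_j$, for each $j$ such that the node is $c_j$.

Every early node has a directed path to $o$, so all public parts can be read from $\mathbf Y_*$. So can $a_l$, and the differences then determine $a_0$. Let $E$ be the event

$$\mathrm{Acc}(a_0,\;b,\;r+r',\;s+s').$$

*Completeness.* Let $x(\cdot),y(\cdot)$ be a perfect strategy. The mechanism of $W$ draws one uniform $r'$ and sets $r=r'+x(a_0)$. It either draws $a_0$ independently or reads it from the row of $w$. The mechanism of $V$ draws $b,s'$ independently and sets $s=s'+y(b)$. Every seed is uniform at every row, and $E$ always holds.

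*Soundness.* Consider any model with these tables. Put

$$\omega=\big(r,(a_{j+1}-a_j)_{j<l}\big),\qquad x=r+r',\qquad y=s+s'.$$

By (S), the tuple $(a_0,\dots,a_l,r)$ is uniform. Hence $a_0$ is uniform and independent of $\omega$.

No $p_j$ lies in $I$, so the rows of $t$ and $t'$ are functions of $(\omega,x)$. Since $F_V$ is independent of the earlier mechanisms, the law of $(b,y)$ given $(a_0,\omega,x)$ depends only on $(\omega,x)$. Under this law, $b$ is uniform.

Conditional on $\omega$, the joint distribution therefore has the form

$$\frac1{|\mathcal A||\mathcal B|}\,P(x\mid a_0,\omega)\,P(y\mid b,x,\omega).$$

This is a mixture of strategies in which Bob hears Alice's answer. It is rejected with probability at least $\gamma$. ∎

**Theorem 2 (Hardness).** There is an absolute constant $\varepsilon_0>0$ such that the following hold for every directed acyclic graph $\mathcal G$ and every query $\mathbf Y_*$ that is not tame.

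1. $\mathrm{Bound}(\mathcal G,\mathbf Y_*)$ is NP-hard.
2. Assuming ETH, for every $c\in(0,1)$, no algorithm approximates $\beta$ within additive error $\varepsilon_0$ in time $L^{O((\log L)^{1-c})}$.

Both statements hold for strictly positive tables. If $\mathbf Y_*$ is a single nested counterfactual, they hold for a binary outcome and the event $\mathbf Y_*=1$.

*Proof.* Combining Lemmas 5 and 6 with gap coloring or Lemma 3(1) gives NP-hardness, with an inverse-polynomial gap.

Using Lemma 3(2) in place of Lemma 3(1) gives a gap of at least $g=\min\{\delta_1/4,\gamma_0/18\}$, with $\log L\le\sqrt n\,\mathrm{polylog}\,n$. The coloring reduction also meets this size bound, since it is polynomial. An algorithm that detects this gap in the stated time would decide satisfiability in time $2^{n^{1-c/2}\mathrm{polylog}\,n}$, contradicting ETH.

For positivity, mix every row distribution with the uniform distribution, giving the latter weight $\theta$. Given a model $F$ for either family of tables, apply a maximal coupling at each row, independently across variables. This gives a model $F'$ for the other family with $P(F_V(\rho)\ne F'_V(\rho))\le\theta$.

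The row evaluated by a copy of $V$ under $F$ is independent of $(F_V,F'_V)$. By a union bound, the two models agree on all nodes except with probability at most $|\mathcal T|\theta$. Thus $\beta$ changes by at most $|\mathcal T|\theta$. Choose $\theta$ so that this is at most a quarter of the gap. Both conclusions follow, with $\varepsilon_0=g/5$.

Finally, let $\mathbf Y_*$ be a single term of a variable $Y$. Then $Y$ is unsplit and follows $V$, so in our construction it outputs its row. Before perturbing the tables, replace this output by the indicator of $E$. ∎

The time bound in Theorem 2 is close to the best that can hold for all queries outside the tame class.

**Proposition 1.** In the graph $W\leftarrow X\to V$, the query $(W_x,W_{x'},V_x,V_{x'})$ is not tame, and $\beta$ can be approximated within $2\varepsilon$ in time $L^{O(\varepsilon^{-2}\log L)}$.

*Proof.* Condition (T2) fails with $I=\emptyset$. We have $\beta=\max\pi^\top A\pi'$ over two transportation polytopes, where $A$ is the indicator matrix of $E$.

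We use the sampling argument of [16]. Let $\pi'_*$ be part of an optimal pair. By Hoeffding's inequality, some empirical distribution $q$ of $O(\varepsilon^{-2}\log L)$ points satisfies $\|Aq-A\pi'_*\|_\infty\le\varepsilon$.

Enumerate all empirical distributions $q$ of this size. For each, use linear programming to find a feasible $\pi'$ with $\|A\pi'-Aq\|_\infty\le\varepsilon$, if one exists, and then the best $\pi$ for it. Every value found is attainable, and the largest is at least $\beta-2\varepsilon$. ∎

## 5 Bounds from Arbitrary Surrogate Experiments

Now allow bidirected edges in $\mathcal G$. As in [7], let $\mathbb Z$ be a collection of sets of variables. The input is the event $E$ and the distributions $P_{\mathbf z}$ for all $\mathbf Z\in\mathbb Z$ and all values $\mathbf z$. These are promised to be strictly positive on the non-intervened variables and to come from a model with diagram $\mathcal G$.

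Let $\mathcal G^\circ$ replace each bidirected edge by a new parentless common cause. We read the query in $\mathcal G^\circ$ without intervening on the new variables.

Consider the c-components $\mathbf C$ of the subgraph of $\mathcal G$ induced by the variables that have copies. Write $Q[\mathbf C]=P_{\mathbf v\setminus\mathbf c}(\mathbf c)$ for the c-factor of $\mathbf C$. A component of unsplit variables is *consistent* if its nodes give the same constant or term to any parent they share, and give each parent inside $\mathbf C$ its own node.

**Corollary 1.** Suppose that:

1. no split variable is incident to a bidirected edge;
2. every component of unsplit variables is consistent;
3. every $Q[\mathbf C]$, including the table of each split variable, is obtained from some available distribution by the Identify subroutine used in [7].

If the query is tame in $\mathcal G^\circ$, its sharp bounds given $\mathbb Z$ are computable in polynomial time. Otherwise, conclusions 1 and 2 of Theorem 2 hold.

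*Proof.* By the counterfactual factorization [7, Theorem 3], equation (2) remains valid when the factors of each unsplit component are replaced by the single factor $Q[\mathbf C]$. These factors are computable from the data. An unconfounded mechanism affects the data only through its table. Hence the kernels of the split variables range independently over the same sets as before.

The proof of Theorem 1 applies once we check that the scope of $Q[\mathbf C]$ either avoids $R$ or lies in $R\cup I_V$. For a singleton, the scope is a clique. Otherwise, the new common causes inside $\mathbf C$ form a connected subset of $\mathcal H$. This subset avoids $I_V$ by assumption 1, and every node in the scope is adjacent to it. If the scope meets $R$, the subset lies in $R$, and so the scope lies in $R\cup I_V$.

For hardness, take the positive tables that Theorem 2 constructs for $\mathcal G^\circ$. Hide the new variables and compute the distributions indexed by $\mathbb Z$. These determine every $Q[\mathbf C]$. The sharp bound is therefore the same as in the instance for $\mathcal G^\circ$. ∎

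## 6 Relation with ctfID and Earlier Bounding Methods

When no variable is split, equation (2) is an identifying expression of the kind returned by ctfID [7]. Theorem 1 extends exact polynomial-time evaluation to tame queries, which may have any fixed number of inconsistent factors. Theorem 2 shows that, unless P = NP, no further Markovian query can be added. The example in Figure 4(c) of [7], where ctfID fails, has one split variable of chain type and is tame.

The closest lower bound we know is that of Zaffalon et al. [25], who prove NP-hardness of causal inference on polytrees. There the graph and the structural equations are part of the input. Han, Chen and Darwiche [12] study the cost of counterfactual inference in fully specified models. Our classification treats each fixed diagram and query separately, with unknown mechanisms, and also covers approximation.

On the positive side, Sachs et al. [23] and Bellot [5] give conditions under which bounds are linear programs. Linearity does not imply tractability in our sense. Case 2 of Lemma 5 can occur with a single split variable, where the objective is linear in the law of one mechanism. Optimal transport gives sharp bounds for effects with a recanting witness [17]. Zhou and Sun [27] obtain a backward recursion on causal chains when the complete factual record is given.

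Several ingredients have precedents. Condition (T2) and the backward induction are modeled on soluble influence diagrams [15]. Gluing distributions along a tree is classical [24], and the relaxation for transport pairs is a two-step bicausal transport problem [3]. The hardness of Bell-type correlation problems goes back to Pitowsky [21]. The game in Lemma 3(2) adapts the birthday repetition of Aaronson, Impagliazzo and Moshkovitz [1]; we use the method of types [6] to keep it sound when Alice's answer leaks. Lemma 4 combines masking, as in private simultaneous messages [11], with information-theoretic authentication [22]. Earlier bounds on path-specific effects appear in [18], and lower bounds of a similar quasi-polynomial form are known for signaling problems [14].

## 7 Conclusions

For every fixed unconfounded diagram and tuple of nested counterfactuals, tameness determines the complexity of sharp bounds. Tame queries can be bounded exactly in polynomial time (Theorem 1). All others are NP-hard and, under ETH, admit no polynomial-time approximation within a fixed constant (Theorem 2). The same classification holds for surrogate experiments under the assumptions of Corollary 1.

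Three questions remain open here. For tuples with several components, our lower bounds use general events, and the complexity of a single prescribed conjunction may be lower. We have not classified queries whose split variables are confounded. Finally, we do not know exactly which hard queries share the quasi-polynomial approximation of Proposition 1.
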